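\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\bF}{\bar F}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{\bf Minimax Estimation of Factor Strengths in Vector and Matrix Time Series Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strength of a factor is the exponent at which its squared loading norm $\lambda_j$ grows with the dimension $d$. Chen and Lam (2024b) estimate it without sparsity, provided that the weakest exponent is at least half the strongest and an accurate loading estimator is available. We remove both conditions and determine the minimax rate. Our estimator corrects a sample eigenvalue by deconvolving the periodogram of its eigenvector. Its error bound holds for every fixed noise array and allows serially dependent factors. For $T$ observations with stationary sub-Gaussian noise of unknown serial and cross-sectional covariance, the error in the realised strength is of order $(T^{-1/2}+\lambda_j^{-1})/\log d$ whenever $\lambda_j\gg1+\sqrt{d/T}$, whatever the other strengths are. This rate is optimal, and no estimator is consistent when $\lambda_j\ll\sqrt{d/T}$. We also obtain a central limit theorem and confidence intervals. For matrix time series we prove matching bounds in which $\lambda_j$ is multiplied by the largest squared loading norm of the other mode.
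\end{abstract}

\section{Introduction}

Factor models describe a large panel of time series by a few latent series, and are standard in economics and finance. Their theory was developed first for vector time series (Bai and Ng, 2002; Bai, 2003), and later for matrices and tensors (Wang et al., 2019; Yu et al., 2022; Chen and Lam, 2024a).

How well such a model can be estimated depends on the strengths of its factors. Consider
\begin{equation}\label{model}
x_t=Af_t+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
with $A\in\mathbb R^{d\times r}$, and let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $A^\top A$. Factor $j$ has strength $\alpha_j$ if $\lambda_j\asymp d^{\alpha_j}$. The implicit constant prevents recovery of $\alpha_j$ to better than order $1/\log d$. Finer statements therefore concern the \emph{realised strength}
\[
\tilde\alpha_j=\log\lambda_j/\log d,
\]
which equals $\alpha_j$ when that constant is one.

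Bailey et al.\ (2021) and Uematsu and Yamagata (2023) estimate strengths by counting nonzero loadings, which presupposes sparsity. Chen and Lam (2024b) dispense with sparsity and also treat matrix time series. In the vector case they assume an estimator of the loading directions with error $\Op(d^{\alpha_r-\alpha_1})$, together with
\begin{equation}\label{CLcond}
\alpha_r\ge\alpha_1/2,\qquad d^{1+\alpha_1-2\alpha_r}=O(T),
\end{equation}
and obtain the rate $1/\log d$. Their refined bound, for $\lambda_j=d^{\alpha_j}$, contains the term
\begin{equation}\label{CLrate}
d^{\alpha_1/2-\alpha_j}\big(1+\sqrt{d/T}\big)/\log d .
\end{equation}
A strong factor thus worsens both the conditions and the rate for a weak one.

Related work goes further in some directions. Bai and Ng (2023) show that sample eigenvalues are ratio-consistent when $\lambda_r\gg1+d/T$. Choi and Yuan (2024), Fan et al.\ (2024) and Lyu and Yuan (2025) study inference on weak factors and their loadings. For independent observations, the bias of spiked eigenvalues is analysed by Yata and Aoshima (2012), Wang and Fan (2017) and Cai et al.\ (2020). Closest to our method is that of Nadakuditi (2014), who inverts the outlier equation using the observed bulk spectrum; Su and Wu (2025) extend it to separable noise. That inversion needs the signal to be isotropic relative to the noise, which fails when factors and noise are both serially correlated. Bao et al.\ (2026) estimate spikes consistently without isotropy, for noise with independent entries.

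In this paper we construct an estimator that needs neither isotropy nor independent noise entries. Our main result, Theorem~\ref{t1}, uses only the randomness of the factors and holds for an arbitrary noise array. Under stationary noise it gives the rate $(T^{-1/2}+\lambda_j^{-1})/\log d$ for every factor with $\lambda_j\gg1+\sqrt{d/T}$. We prove that the rate and the threshold are optimal, and obtain corresponding results for matrix time series. To our knowledge these are the first matching bounds for strengths without sparsity under serial dependence.

Section~\ref{s2} treats vector time series and Section~\ref{s3} matrix time series. Section~\ref{s4} compares the rates in examples and lists what remains open. The proofs are in the Appendix. We write $\mu_j(M)$ for the $j$th largest eigenvalue, $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms, and $\langle M,M'\rangle=\tr(M^\top M')$. The relation $a\gg b$ means $b/a\to0$. Limits are taken as $T\to\infty$, with the numbers of factors fixed.

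\section{Estimation Method in Vector Factor Models}\label{s2}

Stack (\ref{model}) by rows as $X=FA^\top+E\in\mathbb R^{T\times d}$. Fix a constant $C_0\ge4$.

\begin{itemize}
\item[(V1)] (Loadings) \emph{$A=QD^{1/2}$, where $Q^\top Q=I_r$ and $D=\diag(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r\ge0$.}
\item[(V2)] (Factors) \emph{$f_t=\sum_{q\ge0}a_q\zeta_{t-q}$, with scalars satisfying $\sum a_q^2=1$ and $\sum(1+q)^{1/2}|a_q|\le C_0$. The entries of $\{\zeta_t\}$ are i.i.d.\ with mean 0, variance 1 and fourth moment at most $C_0$.}
\item[(V3)] (Independence) \emph{The noise is independent of $\{\zeta_t\}$.}
\end{itemize}

Assumption (V1) allows ties and arbitrary ratios between the $\lambda_j$. It also allows zeros, so $r$ need only be an upper bound on the number of factors. Compared with Chen and Lam (2024b), we add the summability in (V2) and the independence in (V3). Put $\gamma_h=\sum_qa_qa_{q+|h|}$ and $\Gamma=(\gamma_{s-t})_{s,t\le T}$.

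We work with the $T\times T$ matrices $G=XX^\top/T$ and $N=EE^\top/T$. The first step removes the predictable part of $N$. Call a linear space $\cL$ of symmetric $T\times T$ matrices \emph{admissible} if $\dim\cL\le C_0T$ and an orthonormal basis $(B_h)$ satisfies $\|\sum_hB_h^2\|\le C_0\sqrt T$. Let $\cP$ be the orthogonal projection onto $\cL$. The spaces $\{0\}$ and the diagonal matrices are admissible. So are the symmetric Toeplitz matrices: their basis element at lag $h$ has squared operator norm at most $2/(T-h)$, whence $\|\sum B_h^2\|\le3+2\log T$.

\medskip\noindent\textbf{Step 1 (centring).} For $\tau>0$, let $\hat\Theta_\tau$ be the $\Theta$-component, of least Frobenius norm, of a solution of the convex problem
\begin{equation}\label{convex}
\min_{\Theta\in\cL,\ L\succeq0}\ \tfrac12\|G-\Theta-L\|_F^2+\tau\tr L .
\end{equation}
To estimate $\lambda_j$, take the largest $\hat\tau\in\{2^{-k}\|G\|:k=0,1,\dots\}$ with $\mu_j(G-\hat\Theta_{\hat\tau})\ge\hat\tau$. Write
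\[
G-\hat\Theta_{\hat\tau}=\sum_{i=1}^Tz_iu_iu_i^\top,\qquad z_1\ge\dots\ge z_T,\qquad (z,u)=(z_j,u_j).
\]
Problem (\ref{convex}) is the relaxed minimum trace factor analysis of Li and Shkolnik (2024), with $\cL$ in place of the diagonal matrices; see also Zhang et al.\ (2022).

\medskip
The eigenvalue $z$ is still biased. To motivate the correction, consider a matrix $yy^\top+R$, where $y$ is a stationary series independent of $R$. Its top eigenpair satisfies $z=y^\top Ky$ and $u\propto Ky$, with $K=(I-R/z)^{-1}$ (Benaych-Georges and Nadakuditi, 2011). Hence $z\approx\|y\|^2\tr(\Gamma K)/\tr\Gamma$. The matrix $\Gamma$ is unknown, but it is nearly diagonal in a Fourier basis, and $uu^\top$ is a noisy version of a multiple of $K\Gamma K$.

Let $O$ be the Hartley matrix, $O_{st}=T^{-1/2}\{\cos(2\pi st/T)+\sin(2\pi st/T)\}$. It is symmetric and orthogonal, and it diagonalises every symmetric circulant matrix. Let $\cC=\{O\diag(\varphi)O:\varphi\in\mathbb R^T\}$, and let $\cD$ be the orthogonal projection onto $\cC$.

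\medskip\noindent\textbf{Step 2 (deconvolution).} Put $\hat R=\sum_{i>r}z_iu_iu_i^\top$ and $\hat K=(I-\hat R/z)^{-1}$. Let $\hat\Gamma\in\cC$ solve
\begin{equation}\label{deconv}
\cD(\hat K\hat\Gamma\hat K)=\cD(uu^\top),
\end{equation}
and define
\[
\hat\lambda_j=z\,\frac{\tr\hat\Gamma}{\tr(\hat\Gamma\hat K)},\qquad \hat\alpha_j=\frac{\log\hat\lambda_j}{\log d}.
\]
If a step is undefined or the result is not positive, set $\hat\lambda_j=1$. With $\circ$ the entrywise product, (\ref{deconv}) is the linear system $\{(O\hat KO)\circ(O\hat KO)\}\varphi=(Ou)\circ(Ou)$. There is no tuning parameter or bandwidth.

\medskip
We compare $\hat\lambda_j$ with $\ell_j=\mu_j(AF^\top FA^\top/T)$, the estimate we would use if there were no noise. The noise enters through
\[
\rho=\|N-\cP N\|,\qquad \sigma^2=\|EQ\|_F^2/T .
\]

\begin{theorem}\label{t1}
Assume (V1)--(V3) and let $\cL$ be admissible. There is $c>0$, depending only on $r$, with the following property. For each $\varepsilon>0$ there are $C_\varepsilon$ and $T_\varepsilon$, depending only on $(\varepsilon,r,C_0)$, such that for $T\ge T_\varepsilon$ and every value of $E$, with conditional probability at least $1-\varepsilon$,
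\[
|\hat\lambda_j-\ell_j|\le C_\varepsilon\Big(\sigma^2+\frac{\rho}{\sqrt T}+\frac{\lambda_j}{T}\Big),\qquad |\ell_j-\lambda_j|\le C_\varepsilon\frac{\lambda_j}{\sqrt T}
\]
for all $j$ with $\lambda_j>0$ and $\rho+\sigma^2\le c\lambda_j$.
\end{theorem}

The noise may be heavy-tailed, nonstationary or deterministic, and no other $\lambda_i$ appears in the bound. An uncorrected eigenvalue can be wrong by order $\rho$. The correction reduces this to $\rho/\sqrt T$, even when $\rho$ is a fixed fraction of $\lambda_j$.

To see why Step 2 is needed, take $\cL=\{0\}$. Then $z=\mu_j(G)$ is the estimator of Chen and Lam (2024b) with principal component loadings. Expanding (\ref{stepB}) below gives
\[
\mu_j(G)=\ell_j+\tr(\Gamma N)/T+\Op\big(\rho^2/\lambda_j+\sigma^2+\rho/\sqrt T+\lambda_j/T\big).
\]
The leading bias depends on $\Gamma$. Subtracting the average noise eigenvalue, as one does for independent observations, leaves $\tr\{(\Gamma-I)N\}/T$. This is of order $d/T$ if, for example, the noise coordinates are independent copies of a serially correlated factor.

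For explicit rates we use the following assumption.

\begin{itemize}
\item[(V4)] (Stationary noise) \emph{$\Ex\epsilon_s\epsilon_t^\top$ depends only on $s-t$. Moreover $\vect(E)=\Psi\chi$, where $\|\Psi\|\le C_0$ and $\chi$ is a finite or infinite vector of independent variables with mean 0, variance 1 and sub-Gaussian norm at most $C_0$.}
\end{itemize}

This covers every centred stationary Gaussian process whose spectral density matrix is bounded in operator norm. Separability, sparsity and mixing are not required.

\begin{theorem}\label{t2}
Assume (V1)--(V3) and one of the following:
\begin{itemize}
\item[(i)] (V4) holds, $\cL$ is the Toeplitz space, and $\lambda_j\gg1+\sqrt{d/T}$;
\item[(ii)] $\|N\|=\Op(1+d/T)$, $\max_t\|\Ex\epsilon_t\epsilon_t^\top\|=O(1)$, $\cL=\{0\}$, and $\lambda_j\gg1+d/T$.
\end{itemize}
Then
\begin{equation}\label{rate}
|\hat\alpha_j-\tilde\alpha_j|=\Op\Big(\frac{T^{-1/2}+\lambda_j^{-1}}{\log d}\Big).
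\end{equation}
In particular, $|\hat\alpha_j-\alpha_j|=\Op(1/\log d)$ if $\lambda_j\asymp d^{\alpha_j}$.

Suppose also that $\lambda_j\gg\sqrt T$, that $\lambda_i/\lambda_j$ is bounded away from 1 for $i\ne j$, and that the law of $\{f_t\}$ is fixed. Then
\[
\sqrt T\log d\,(\hat\alpha_j-\tilde\alpha_j)\Rightarrow N(0,V),\qquad V=\Ex\zeta_{11}^4-3+2\sum_{h\in\mathbb Z}\gamma_h^2 .
\]
If $V>0$ and the estimator is computed on each of a fixed number $k\ge2$ of equal consecutive blocks, the Student statistic of the $k$ estimates, centred at $\tilde\alpha_j$, converges in law to $t_{k-1}$.
\end{theorem}

The limit law is that of the noiseless estimate $\ell_j$. The last assertion gives confidence intervals without estimating $V$, by the device of Ibragimov and M\"uller (2010).

Some condition like (V3) is needed for (\ref{rate}). When $r=1$, the noise $E=\lambda_1^{-1/2}FA^\top$ has bounded covariance, yet it multiplies the apparent value of $\lambda_1$ by $(1+\lambda_1^{-1/2})^2$. The estimator with $\cL=\{0\}$ remains safe if (V2) or (V3) fails. Weyl's inequality gives $|\sqrt z-\sqrt{\ell_j}|\le\sqrt\rho$ and $\|\hat R\|\le\rho$. Hence $\hat\lambda_j/\ell_j=1+O(\sqrt{\rho/\ell_j})$ whenever $\rho/\ell_j$ is small.

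For the lower bounds, fix $\lambda_1^0\ge\dots\ge\lambda_r^0$ with $\lambda_j^0\ge2$. For $0<\kappa<1$, let $\cM_\kappa$ consist of the models with $\kappa\lambda_i^0\le\lambda_i\le\lambda_i^0$ for all $i$, arbitrary $Q$, i.i.d.\ $N(0,I_r)$ factors, and independent i.i.d.\ $N(0,\Sigma)$ noise with $I\preceq\Sigma\preceq2I$.

\begin{theorem}\label{t3}
With infima over all estimators, the following hold.
\begin{itemize}
\item[(a)] For some $c>0$ depending only on $r$,
\[
\inf_{\check\alpha}\sup_{\cM_{1/2}}\Pb\Big(|\check\alpha-\tilde\alpha_j|\ge c\,\frac{T^{-1/2}+1/\lambda_j^0}{\log d}\Big)\ge\frac38 .
\]
\item[(b)] If $\lambda_j^0=o(\sqrt{d/T})$, then for every sequence $\kappa\in(0,1)$,
\[
\liminf\ \inf_{\check\alpha}\sup_{\cM_\kappa}\Pb\Big(|\check\alpha-\tilde\alpha_j|\ge\frac{|\log\kappa|}{4\log d}\Big)\ge\frac12 .
\]
\end{itemize}
\end{theorem}

The bound (\ref{rate}) under (i) is uniform over $\cM_{1/2}$, so it is the minimax rate. Taking $\kappa=d^{-\varepsilon}$ in (b) rules out consistent estimation of the exponent below $\sqrt{d/T}$. This order is the familiar detection boundary for independent data (Onatski et al., 2013). By Theorem~\ref{t2}, unknown serial dependence changes neither the threshold nor the rate.

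\section{Extension to matrix factor models}\label{s3}

Consider $X_t=A_1F_tA_2^\top+E_t\in\mathbb R^{d_1\times d_2}$ with $F_t\in\mathbb R^{r_1\times r_2}$. Put $n=\lfloor T/3\rfloor$, and let $I_0$ and $I_1$ be the first and the last $n$ time points.

\begin{itemize}
\item[(M1)] (Loadings) \emph{$A_k=Q_kD_k^{1/2}$ as in (V1), with $\lambda_{k,1}\ge\dots\ge\lambda_{k,r_k}>0$.}
\item[(M2)] (Factors) \emph{$\vect(F_t)$ satisfies (V2).}
\item[(M3)] (Noise) \emph{$\vect(E_t)$ satisfies (V3) and (V4). The total variation distance between the joint law of $(E_t)_{t\in I_0}$ and $(E_t)_{t\in I_1}$ and the product of their laws tends to zero.}
\end{itemize}

The last requirement is a $\beta$-mixing condition at lag $n$. It holds, for example, for moving averages of order below $n$. Assumption (M3) is stronger than the noise condition of Chen and Lam (2024b), but we assume no loading estimator.

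The law of the data is unchanged by $(A_1,A_2)\mapsto(cA_1,A_2/c)$. The quantities free of this ambiguity are
\[
\theta_{jl}=\lambda_{1,j}\lambda_{2,l}.
\]
To define $\tilde\alpha_{k,j}=\log\lambda_{k,j}/\log d_k$ we adopt the normalisation of Chen and Lam (2024b):
\begin{itemize}
\item[(IC)] $\tr D_1/(r_1d_1)=\tr D_2/(r_2d_2)$.
\end{itemize}

As in Yu et al.\ (2022) and Chen and Lam (2024a), we project on one mode to learn about the other. For unit vectors $v_k\in\mathbb R^{d_k}$, put $b_k=\|A_k^\top v_k\|^2$. The series $X_tv_2$ and $X_t^\top v_1$ follow vector factor models with squared loading norms
\[
\pi_{1,j}=b_2\lambda_{1,j},\qquad \pi_{2,l}=b_1\lambda_{2,l}.
\]
The common component of $v_1^\top X_tv_2$ has variance $\omega=b_1b_2$. Writing $\pi_k=\sum_j\pi_{k,j}$, we have the exact identities
\begin{equation}\label{ident}
\theta_{jl}=\frac{\pi_{1,j}\pi_{2,l}}{\omega},\qquad
\lambda_{1,j}=\pi_{1,j}\Big(\frac{r_1d_1\pi_2}{r_2d_2\pi_1\omega}\Big)^{1/2},\qquad
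\lambda_{2,l}=\pi_{2,l}\Big(\frac{r_2d_2\pi_1}{r_1d_1\pi_2\omega}\Big)^{1/2},
\end{equation}
the last two under (IC). The factors $b_k$ cancel, so the directions $v_k$ need not be consistent for anything. It will be enough that $b_k\asymp\lambda_{k,1}$.

We compute $(v_1,v_2)$ from $I_0$ in one of two ways, adapted from tensor principal component analysis (Zhang and Xia, 2018).
\begin{itemize}
\item The \emph{least squares pilot} maximises $\sum_{t\in I_0}(v_1^\top X_tv_2)^2$.
\item The \emph{spectral pilot} starts from $G_0=(\langle X_s,X_t\rangle/n)_{s,t\in I_0}$. With $\cP$ the Toeplitz projection, let $y$ be a top unit eigenvector of $G_0-\cP G_0$. Then $(v_1,v_2)$ is a top singular pair of $\sum_ty_tX_t$.
\end{itemize}
On $I_1$, apply Section~\ref{s2} with the Toeplitz space to $X_tv_2$ and $X_t^\top v_1$ to obtain $\hat\pi_{k,j}$. Put $\hat\omega=n^{-1}\sum_{t\in I_1}(v_1^\top X_tv_2)^2$. Substitution in (\ref{ident}) defines $\hat\theta_{jl}$, $\hat\lambda_{k,j}$ and $\hat\alpha_{k,j}=\log\hat\lambda_{k,j}/\log d_k$.

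\begin{theorem}\label{t4}
Assume (M1)--(M3) and $\theta_{11}\gg1+(d_1+d_2)/T$. If the spectral pilot is used, assume also $\theta_{11}\gg\sqrt{d_1d_2/T}$. For any $(j,l)$ such that
\begin{equation}\label{mcond}
\theta_{j1}\gg1+\sqrt{d_1/T},\qquad\theta_{1l}\gg1+\sqrt{d_2/T},
\end{equation}
we have $\hat\theta_{jl}/\theta_{jl}-1=\Op(T^{-1/2}+\theta_{j1}^{-1}+\theta_{1l}^{-1})$. If (IC) holds and (\ref{mcond}) holds for $(r_1,r_2)$, then for all $j$ and $l$,
\[
|\hat\alpha_{1,j}-\tilde\alpha_{1,j}|=\Op\Big(\frac{T^{-1/2}+\theta_{j1}^{-1}}{\log d_1}\Big),\qquad
|\hat\alpha_{2,l}-\tilde\alpha_{2,l}|=\Op\Big(\frac{T^{-1/2}+\theta_{1l}^{-1}}{\log d_2}\Big).
\]
\end{theorem}

Assumption (M5) of Chen and Lam (2024b) implies all the strength conditions of Theorem~\ref{t4}, including the one for the spectral pilot. Indeed it gives $\lambda_{2,1}\gg d_1/T$, $\lambda_{1,1}\gg d_2/T$ and $\theta_{11}\gtrsim\sqrt{d_1d_2}$, and each $\lambda_{k,j}$ diverges.

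For the converse, fix a configuration obeying (IC) with products $\theta^0_{il}$ and $\theta_{j1}^0\ge2$. Define $\cM_\kappa$ as before for the vectorised factors and noise, now requiring (IC) and $\kappa\theta_{il}^0\le\theta_{il}\le\theta_{il}^0$ for all $i,l$.

\begin{theorem}\label{t5}
Theorem~\ref{t3}(a) holds with $(\tilde\alpha_{1,j},\theta_{j1}^0,d_1)$ in place of $(\tilde\alpha_j,\lambda_j^0,d)$, and $c$ depending only on $r_1r_2$. The conclusion of Theorem~\ref{t3}(b) holds for $\tilde\alpha_{1,j}$, with $d_1$ in place of $d$, if either
\[
\theta_{j1}^0=o(\sqrt{d_1/T})\qquad\text{or}\qquad\theta_{11}^0=o(\sqrt{d_1d_2}/T).
\]
The symmetric statements hold for the second mode.
\end{theorem}

The rates for the strengths in Theorem~\ref{t4} are therefore minimax, and the orders in (\ref{mcond}) cannot be lowered. The condition $\theta_{11}\gg1+(d_1+d_2)/T$ is also sharp in order when $d_1\asymp d_2$ or $d_1+d_2=O(T)$.

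\section{Examples and Comparisons}\label{s4}

The comparisons here are consequences of the theorems; we report no simulations. For vector time series with $T\asymp d^{\vartheta}$, the conditions on the strengths are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Chen and Lam (2024b) & $\alpha_r\ge\{\alpha_1+(1-\vartheta)_+\}/2$\\
Sample eigenvalues (Bai and Ng, 2023) & $\alpha_r>(1-\vartheta)_+$\\
Theorem~\ref{t2}(i) & $\alpha_j>(1-\vartheta)_+/2$\\
No consistent estimator (Theorem~\ref{t3}) & $\alpha_j<(1-\vartheta)_+/2$\\
\hline
\end{tabular}
\end{center}

Take $(\alpha_1,\alpha_2)=(1,0.6)$, the first simulation design of Chen and Lam (2024b), with $T\asymp d$. For the weaker factor, (\ref{CLrate}) is $d^{-0.1}/\log d$, while (\ref{rate}) is $d^{-1/2}/\log d$ with a normal limit. For a short panel with $T\asymp d^{0.3}$ and $\alpha_1=1$, the first two rows require $\alpha_r\ge0.85$ and $\alpha_r>0.7$. Theorem~\ref{t2} gives the root-$T$ rate for every $\alpha_j>0.35$.

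For matrix time series with $d_1\asymp d_2\asymp T$, Chen and Lam (2024b) require, among other things, $\alpha_{1,r_1}+\alpha_{2,1}>1$ and $\alpha_{k,r_k}\ge\alpha_{k,1}/2$. The least squares pilot covers all positive exponents. The spectral pilot needs only $\alpha_{1,1}+\alpha_{2,1}>1/2$.

Three questions remain. Like Chen and Lam (2024b), we assume that all factors share one linear filter. We give no efficient algorithm for the least squares pilot. Finally, we do not determine the threshold for $\theta_{11}$ when one dimension is much larger than both the other and $T$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70.
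\item Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{J. Econometrics} 235.
\item Bailey, N., Kapetanios, G. and Pesaran, M. H. (2021). Measurement of factor strength: theory and practice. \emph{J. Appl. Econometrics} 36.
\item Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227.
\item Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.
\item Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48.
\item Chen, W. and Lam, C. (2024a). Rank and factor loadings estimation in time series tensor factor model by pre-averaging. \emph{Ann. Statist.} 52.
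\item Chen, W. and Lam, C. (2024b). Factor strength estimation in vector and matrix time series factor models. arXiv:2405.07294.
\item Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.
\item Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28.
\item Li, C. and Shkolnik, A. (2024). On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459.
\item Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
\item Nadakuditi, R. R. (2014). OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Trans. Inform. Theory} 60.
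\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\item Su, P.-C. and Wu, H.-T. (2025). Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure with application. arXiv:2207.03466.
\item Uematsu, Y. and Yamagata, T. (2023). Estimation of sparsity-induced weak factor models. \emph{J. Bus. Econom. Statist.} 41.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208.
\item Wang, W. and Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. \emph{Ann. Statist.} 45.
\item Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. \emph{J. Multivariate Anal.} 105.
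\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229.
\item Zhang, A., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50.
\item Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64.
\end{list}}

\section{Appendix}

Until the end of the proof of Theorem~\ref{t1}, we condition on $E$. Put
\begin{gather*}
\bF=F/\sqrt T,\qquad W=EQ/\sqrt T,\qquad Y=\bF D^{1/2}+W,\qquad S=D^{1/2}\bF^\top\bF D^{1/2},\\
\Theta_0=\cP(N-WW^\top),\qquad R=N-WW^\top-\Theta_0,\qquad\nu=\rho+\sigma^2 .
\end{gather*}
Then $\ell_j=\mu_j(S)$ and $\|W\|_F=\sigma$. Splitting $X$ along $Q$ and its orthogonal complement gives
\begin{equation}\label{decomp}
G=YY^\top+R+\Theta_0,\qquad G\succeq YY^\top,\qquad\cP R=0,\qquad\|R\|\le\nu .
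\end{equation}
The matrices $W$ and $R$ are fixed, since they depend only on $E$ and $Q$. Let $R_0=R/\nu$, with the convention $0/0=0$.

The projection $\cD$ contracts both matrix norms. For symmetric $K$, define $\cA_K(B)=\cD(KBK)$ on $\cC$. This map is self-adjoint. If $\|K-I\|\le1/5$, then in both norms
\[
\|\cA_K-\mathrm{id}\|\le2\|K-I\|+\|K-I\|^2<1/2,
\]
so its inverse has norm at most 2. For $0\le s\le1/6$, put
\[
K_s=(I-sR_0)^{-1},\qquad m_s=\langle\Gamma,K_s\rangle/T,\qquad B_s=\cA_{K_s}^{-1}\cD(K_s-m_sI),\qquad M_s=K_sB_sK_s .
\]
The matrix $\Gamma/T$ is positive semidefinite with trace one. Hence these quantities and their first two derivatives in $s$ are bounded in operator norm by an absolute constant. Also $K_s-m_sI$, $B_s$ and $M_s$ vanish at $s=0$, so their operator norms are $O(s)$.

For $\tau>0$ with $\tau\ge2\nu$, define the symmetric convex set
\[
\cG_\tau=\Big\{\sum_{k\ge0}(R/\tau)^k(\bF p_k+\tau^{-1/2}Wx_k):\ \|p_k\|\le1,\ \|x_k\|\le1\Big\}.
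\]
It is mapped into itself by $R/\tau$. The first lemma contains all the probability needed for Theorem~\ref{t1}.

\begin{lemma}\label{l1}
There is a random variable $\xi\ge1$, bounded in probability with bounds depending only on $r$ and $C_0$, such that the following hold with $\delta=\xi T^{-1/2}$.
\begin{itemize}
\item[(a)] $\|\bF^\top\bF-I\|\le\delta$ and $\|\bF^\top W\|\le\delta\sigma$.
\item[(b)] $\|\bF^\top J_s\bF\|\le s\delta$ and $\|\bF^\top J_sW\|\le s\delta\sigma$, for all $s\in[0,1/6]$ and $J_s\in\{K_s-m_sI,\ M_s\}$.
\item[(c)] $\|B\bF\|\le\xi T^{-1/8}\|B\|_F$ for all $B\in\cL$.
\item[(d)] $\|\cP(gg'^\top)\|_F$ and $\|\cD(gg'^\top)\|_F$ are at most $\delta+5\sigma^2/\tau$, for all $\tau$ and $g,g'\in\cG_\tau$.
\end{itemize}
If $F$ is replaced by any matrix $F'$ of the same size, (a)--(d) hold with $C\xi(1+\|F-F'\|_F)^2$ in place of $\xi$.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{l1}.} Let $\bar f_i$ and $w_i$ be the columns of $\bF$ and $W$. Each $\sqrt T\bar f_i$ is a linear image of independent variables with bounded fourth moments, and $\|\Gamma\|\le(\sum|a_q|)^2\le C$. The variance formula for quadratic forms gives, for fixed $M$ and $w$,
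\begin{equation}\label{mom}
\Ex\bar f_i^\top M\bar f_l=1_{i=l}\frac{\langle\Gamma,M\rangle}{T},\qquad
\operatorname{Var}(\bar f_i^\top M\bar f_l)\le\frac{C\|M\|_F^2}{T^2},\qquad
\Ex(w^\top\bar f_i)^2\le\frac{C\|w\|^2}{T}.
\end{equation}
This proves (a).

For (b), let $\Phi(s)=\bF^\top J_s\bF-T^{-1}\langle\Gamma,J_s\rangle I$. Since $\Phi(0)=0$,
\[
\|\Phi(s)\|\le s\Big(\|\Phi'(0)\|+\int_0^{1/6}\|\Phi''(t)\|\,dt\Big).
\]
By (\ref{mom}), the bracket has expectation at most $CT^{-1/2}$. The same argument bounds $\bF^\top J_sW$.

It remains to bound $\langle\Gamma,J_s\rangle$, which is zero for $J_s=K_s-m_sI$. Let $\Gamma^c\in\cC$ be the circulant with entries $\gamma_{\min(h,T-h)}$ at lags $\pm h$. By (V2), $\sum_{h\ge1}h^{1/2}|\gamma_h|\le C$, so
\[
\|\Gamma-\Gamma^c\|_F^2=2\sum_{T/2<h<T}(T-h)(\gamma_h-\gamma_{T-h})^2\le4\sum_{h\ge1}h\gamma_h^2\le C.
\]
By construction $\cD(M_s-K_s+m_sI)=0$. Therefore
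\[
|\langle\Gamma,M_s\rangle|=|\langle\Gamma-\Gamma^c,\ M_s-K_s+m_sI\rangle|\le Cs\sqrt T,
\]
and (b) follows.

For (c), let $(B_h)$ be an orthonormal basis of $\cL$ and $U=\sum B_h^2$. The supremum of $\|B\bar f_i\|^2$ over $B\in\cL$ with $\|B\|_F=1$ is the operator norm of the Gram matrix $Z=(\bar f_i^\top B_hB_{h'}\bar f_i)_{h,h'}$. We have $\|\Ex Z\|\le\|\Gamma\|/T$. By (\ref{mom}) and admissibility,
\[
\Ex\|Z-\Ex Z\|_F^2\le CT^{-2}\tr U^2\le CT^{-2}\|U\|\dim\cL\le CT^{-1/2}.
\]
Thus $\|Z\|=\Op(T^{-1/4})$, which proves (c).

For (d), define two variables that do not depend on $\tau$:
\[
\Xi_1=\sum_{k,k',i,l}2^{-k-k'}\|\cP(R_0^k\bar f_i\bar f_l^\top R_0^{k'})\|_F,\qquad
\Xi_2=\frac1\sigma\sum_{k,k',i,l}2^{-k-k'}\|\cP(R_0^k\bar f_iw_l^\top R_0^{k'})\|_F .
\]
Expanding $g$ and $g'$ gives
\[
\|\cP(gg'^\top)\|_F\le\Xi_1+2\tau^{-1/2}\sigma\Xi_2+4\sigma^2/\tau\le\Xi_1+\Xi_2^2+5\sigma^2/\tau .
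\]
Each projected matrix in $\Xi_1$ has a mean of Frobenius norm at most $\|\Gamma\|_F/T$, and total variance at most $C\dim\cL/T^2$. Hence $\Ex\Xi_1\le CT^{-1/2}$. Each in $\Xi_2$ has mean square norm at most $C\|U\|\sigma^2/T$, so $\Ex\Xi_2\le CT^{-1/4}$. The space $\cC$ is admissible with $U=I$, so the argument also applies to $\cD$.

For the last assertion, replacing $F$ by $F'$ moves $\bF$ and the elements of $\cG_\tau$ by at most $2\|F-F'\|_F/\sqrt T$. Their norms are at most $C\xi$, and $\|J_s\|\le Cs$. Expanding the products gives the claim. \hfill$\square$

\medskip
The next lemma and the proof of Theorem~\ref{t1} are deterministic consequences of (a)--(d), and their constants depend only on $r$. Assume $\delta\le1/2$ and $\tau\ge2\nu$. By (a), $\|D^{1/2}x\|\le2\|Yx-Wx\|$. Hence
\begin{equation}\label{F1}
\|x\|\le C\tau^{-1/2},\ \ \|Yx\|\le C\quad\Longrightarrow\quad\|D^{1/2}x\|\le C',\ \ Yx\in C'\cG_\tau .
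\end{equation}
Let $\Delta$ be symmetric with $\|R+\Delta\|\le\tau/2$. Let $u$ be a unit eigenvector of $YY^\top+R+\Delta$ with eigenvalue $z\ge\tau$, and put $x=Y^\top u/z$. The eigenvalue equation and (\ref{F1}) give
\begin{equation}\label{F2}
u=Yx+(R+\Delta)u/z,\qquad\|x\|^2\le2/z,\qquad\|Yx\|\le2,\qquad\|D^{1/2}x\|\le C.
\end{equation}

\begin{lemma}\label{l2}
There are $c_1,C>0$ such that, if $\xi T^{-1/8}\le c_1$ and $\nu\le c_1\tau$, then $\|\hat\Theta_\tau-\Theta_0\|_F\le C(\delta\tau+\sigma^2)$.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{l2}.} Put $H=YY^\top+R$ and $\Delta=\Theta_0-\Theta$, so that $G-\Theta=H+\Delta$. The optimal $L$ in (\ref{convex}) is the positive part $L_\Delta=(H+\Delta-\tau I)_+$. The resulting objective $\phi(\Delta)$ is a Moreau envelope. It is therefore convex and differentiable on $\cL$, and by (\ref{decomp}),
\[
\nabla\phi(\Delta)=\Delta+\cP(YY^\top-L_\Delta).
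\]
Let $\Pi_\Delta$ be the projection onto the range of $L_\Delta$.

\emph{Curvature.} Suppose that $\|\Delta\|_F\le b\tau$ and $c_1\le b\le1/4$. By Weyl's inequality, $\Pi_\Delta$ has rank at most $r$. For each eigenvector $u$ with eigenvalue above $\tau$ and each $B\in\cL$, (\ref{F2}) and Lemma~\ref{l1}(c) give
\[
\|Bu\|\le(Cb+\sqrt{2b}+2b)\|B\|_F .
\]
Fix $b$ so small that this implies $\|B\Pi_\Delta\|_F\le\|B\|_F/4$.

Let $M=L_\Delta-L_0$. Projection onto the positive semidefinite cone is a contraction, so $\|M\|_F\le\|\Delta\|_F$. Also $(I-\Pi_0)M(I-\Pi_\Delta)=0$. Thus
\[
\langle M,\Delta\rangle\le\|M\|_F\big(\|\Delta\Pi_0\|_F+\|\Delta\Pi_\Delta\|_F\big)\le\tfrac12\|\Delta\|_F^2,
\]
and consequently
\begin{equation}\label{curv}
\langle\nabla\phi(\Delta),\Delta\rangle\ge\tfrac12\|\Delta\|_F^2-\|\nabla\phi(0)\|_F\|\Delta\|_F .
\end{equation}

\emph{The gradient at zero.} Write $\Pi=\Pi_0=\sum_iu_iu_i^\top$, where $Hu_i=z_iu_i$ and $z_i>\tau$. Put $\Pi'=I-\Pi$ and $x_i=Y^\top u_i/z_i$. Since $H$ commutes with $\Pi$,
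\begin{equation}\label{grad}
YY^\top-L_0=\tau\Pi-R\Pi-\Pi R+\Pi R\Pi+\Pi'YY^\top\Pi' .
\end{equation}
By (\ref{F2}), $u_i=\sum_k(R/z_i)^kYx_i$. Hence $u_i$ and $Ru_i/\tau$ lie in $C\cG_\tau$.

Next, $\Pi'YY^\top\Pi'=\Pi'(H-R)\Pi'\preceq2\tau I$. For a coordinate vector $e_l$, (\ref{F2}) gives
\[
\Pi'Ye_l=Y\Big(e_l-\sum_iz_ix_{il}x_i\Big)-\sum_ix_{il}Ru_i .
\]
Divide this identity by $\sqrt\tau$. The left side is then bounded. The last sum is bounded and lies in $C\cG_\tau$, because $|x_{il}|\le\sqrt{2/\tau}$. The vector in parentheses has norm at most $1+2r$, so (\ref{F1}) applies to the remaining term. Thus $\tau^{-1/2}\Pi'Ye_l\in C\cG_\tau$.

It follows that (\ref{grad}) is a sum of at most $C$ matrices $\tau gg'^\top$ with $g,g'\in C\cG_\tau$. By Lemma~\ref{l1}(d),
\[
\|\nabla\phi(0)\|_F\le C(\delta\tau+\sigma^2).
\]
For small $c_1$ this is less than $b\tau/2$. By (\ref{curv}), $\phi$ has a positive radial derivative when $2\|\nabla\phi(0)\|_F<\|\Delta\|_F\le b\tau$. By convexity, every minimiser has Frobenius norm at most $2\|\nabla\phi(0)\|_F$. \hfill$\square$

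\medskip
\noindent\emph{Proof of Theorem~\ref{t1}.} Write $\lambda=\lambda_j$ and $\ell=\ell_j$. Assume $\xi T^{-1/8}\le c$ and $\nu\le c\lambda$, with $c$ small enough for what follows. Lemma~\ref{l1}(a) gives $(1-\delta)D\preceq S\preceq(1+\delta)D$, hence $|\ell-\lambda|\le\delta\lambda$. For $x\in\mathbb R^r$ and $p=D^{1/2}x$ it also gives
\begin{equation}\label{YY}
|x^\top(Y^\top Y-S)x|\le2\delta\sigma\|p\|\|x\|+\sigma^2\|x\|^2\le\delta^2\|p\|^2+2\sigma^2\|x\|^2 .
\end{equation}

\emph{The choice of $\hat\tau$.} By (\ref{YY}), $|\mu_j(Y^\top Y)-\lambda|\le2\delta\lambda+2\sigma^2$. For every $\tau\ge\lambda/4$, Lemma~\ref{l2} and Weyl's inequality then give
\[
|\mu_j(G-\hat\Theta_\tau)-\lambda|\le(\lambda+\tau)/10 .
\]
The stopping criterion therefore fails for $\tau>2\lambda$ and holds on $[\lambda/4,\lambda/2]$. The grid meets this interval, because $\|G\|\ge\mu_j(Y^\top Y)\ge\lambda/2$. So $\hat\tau\in[\lambda/4,2\lambda]$ and $0.7\lambda\le z\le1.3\lambda$.

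Put $\Delta=\Theta_0-\hat\Theta_{\hat\tau}$, and
\[
s=\nu/z,\qquad\eta=\|\Delta\|_F/z,\qquad\beta=s\delta+\delta^2+\sigma^2/\lambda .
\]
All three are small. Lemma~\ref{l2} gives
\begin{equation}\label{eta}
\eta\le C(\delta+\sigma^2/\lambda),\qquad(s+\eta+\delta)(\delta+\sigma^2/\lambda)\le C\beta .
\end{equation}
Abbreviate $K_s,m_s,B_s$ to $K,m,B$. Then $K=(I-R/z)^{-1}$ and $m=1+O(s)$.

\emph{The eigenvalue.} Let $\tilde K=\{I-(R+\Delta)/z\}^{-1}$, which is positive definite. The matrix $YY^\top+R+\Delta-zI$ is congruent to $\tilde K^{1/2}YY^\top\tilde K^{1/2}-zI$. Sylvester's law of inertia gives
\[
z=\mu_j(Y^\top\tilde KY).
\]
The identity $\tilde K-K=\tilde K(\Delta/z)K$ yields
\[
\tilde K=mI+(K-mI)+\Delta/z+\Omega,\qquad\|\Omega\|\le C\eta(s+\eta).
\]
We evaluate these terms at $Yx=\bF p+Wx$. The first is covered by (\ref{YY}). For the second, Lemma~\ref{l1}(b) gives
\[
|(Yx)^\top(K-mI)Yx|\le Cs\delta\|p\|^2+C\sigma^2\|x\|^2 .
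\]
For the third, Lemma~\ref{l1}(d) with $\tau\to\infty$ gives $\|\cP(\bF pp^\top\bF^\top)\|_F\le\delta\|p\|^2$. Since $\Delta\in\cL$,
\begin{align*}
|(Yx)^\top\Delta Yx|/z&\le\eta\delta\|p\|^2+C\eta\sigma\|p\|\|x\|+\eta\sigma^2\|x\|^2\\
&\le C\eta(\delta+\eta)\|p\|^2+C\sigma^2\|x\|^2 .
\end{align*}
The fourth is at most $C\eta(s+\eta)(\|p\|^2+\sigma^2\|x\|^2)$. Using (\ref{eta}) and $\|p\|^2\le2x^\top Sx$, we obtain
\[
(m-C\beta)S-C\sigma^2I\ \preceq\ Y^\top\tilde KY\ \preceq\ (m+C\beta)S+C\sigma^2I .
\]
Taking $j$th eigenvalues gives
\begin{equation}\label{stepB}
|z-m\ell|\le C\beta\lambda .
\end{equation}
This comparison uses neither an eigenvalue gap nor a bound on $\lambda_1/\lambda$.

\emph{The correction.} By Weyl's inequality $\|\hat R\|\le\|R+\Delta\|$. The matrix
\[
\hat R-R-\Delta=YY^\top-\sum_{i\le r}z_iu_iu_i^\top
\]
has rank at most $2r$ and operator norm at most $2\|R+\Delta\|$. Therefore
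\begin{equation}\label{Khat}
\|\hat K-K\|_F\le C(s+\eta),\qquad\|\hat K-I\|\le C(s+\eta)\le1/5 .
\end{equation}
Thus (\ref{deconv}) has the unique solution $\hat\Gamma=\cA_{\hat K}^{-1}\cD(uu^\top)$. Put $\hat m=\tr(\hat\Gamma\hat K)/\tr\hat\Gamma$ and $\hat B=\cA_{\hat K}^{-1}\cD(\hat K-mI)$. By self-adjointness,
\begin{equation}\label{mhat}
\tr\hat\Gamma=u^\top\cA_{\hat K}^{-1}(I)u=1+O(s+\eta),\qquad\hat m-m=u^\top\hat Bu/\tr\hat\Gamma .
\end{equation}
Moreover,
\[
\cA_{\hat K}(\hat B-B)=\cD(\hat K-K)+\cD(KBK-\hat KB\hat K),
\]
so (\ref{Khat}) gives $\|\hat B-B\|_F\le C(s+\eta)$.

Apply (\ref{F2}) with $\tau=z$. It gives $u=g+K\Delta u/z$, where $g=KYx$, $\|x\|^2\le2/z$ and $\|D^{1/2}x\|\le C$. Hence $g\in C\cG_z$ and $\|u-g\|\le C\eta$. By Lemma~\ref{l1}(d) and (\ref{eta}), $\|\cD(uu^\top)\|_F\le C(\delta+\sigma^2/\lambda)$. Since $\hat B-B\in\cC$,
\[
|u^\top(\hat B-B)u|\le\|\hat B-B\|_F\,\|\cD(uu^\top)\|_F\le C\beta .
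\]
Also $\|B\|\le Cs$ and $g^\top Bg=(Yx)^\top M_sYx$. Lemma~\ref{l1}(b) therefore gives
\[
|u^\top Bu|\le|g^\top Bg|+Cs\eta\le Cs\big(\delta+\delta\sigma/\sqrt z+\sigma^2/z+\eta\big)\le C\beta .
\]
By (\ref{mhat}), $|\hat m-m|\le C\beta$. Combining this with (\ref{stepB}) and $\hat\lambda_j=z/\hat m$,
\[
|\hat\lambda_j-\ell|\le C\beta\lambda\le C(\delta\rho+\delta^2\lambda+\sigma^2).
\]
Finally, choose a constant that bounds $\xi$ with probability at least $1-\varepsilon$. Then choose $T_\varepsilon$ so that $\xi T^{-1/8}\le c$ on that event. \hfill$\square$

\begin{lemma}\label{l3}
Under (V4), with the Toeplitz space, $\rho=\Op(1+\sqrt{d/T})$ and $\sigma^2=\Op(1)$. The bounds depend only on $r$ and $C_0$.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{l3}.} We have $\Ex\sigma^2\le rC_0^2$. Since $\Ex N$ is Toeplitz,
\[
\rho\le\|N-\Ex N\|+\|\cP(N-\Ex N)\|_F .
\]
For symmetric $B$ with $\|B\|_F=1$, we have $T\langle B,N\rangle=\chi^\top M\chi$, where $M=\Psi^\top(I_d\otimes B)\Psi$ satisfies $\|M\|\le C$ and $\|M\|_F^2\le Cd$. Summing variances over a basis of $\cL$ gives $\Ex\|\cP(N-\Ex N)\|_F^2\le Cd/T$.

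The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
\[
\Pb\big\{|\chi^\top M\chi-\tr M|>C(\|M\|_F\sqrt t+\|M\|t)\big\}\le2e^{-t}.
\]
Apply it with $t=4T$ and $B=xx^\top$, for $x$ in a $1/4$-net of the unit sphere with at most $9^T$ points. This gives $\|N-\Ex N\|\le C(1+\sqrt{d/T})$ with probability at least $1-2e^{-T}$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{t2}.} In both cases $\sigma^2=\Op(1)$ and $\rho=\op(\lambda_j)$; in case (i) this is Lemma~\ref{l3}. Theorem~\ref{t1} gives
\[
(\hat\lambda_j-\ell_j)/\lambda_j=\Op(\lambda_j^{-1})+\op(T^{-1/2}),\qquad\ell_j/\lambda_j=1+\Op(T^{-1/2}).
\]
Taking logarithms proves (\ref{rate}).

For the limit law, put $\Sigma_f=\bF^\top\bF$. For fixed $\varepsilon>0$ and any $p\in\mathbb R^r$,
\[
\big|p^\top(\Sigma_f-I)p-(\Sigma_{f,jj}-1)p_j^2\big|\le\frac{\delta^2}{\varepsilon}p_j^2+(\delta+\varepsilon)\sum_{i\ne j}p_i^2 .
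\]
So $S$ lies between two diagonal matrices, with $j$th entries $\lambda_j(\Sigma_{f,jj}\pm\delta^2/\varepsilon)$ and other entries $\lambda_i\{1\pm(\delta+\varepsilon)\}$. For small $\varepsilon$, the separation assumption keeps the $j$th entry in $j$th place with probability tending to one. Hence $\ell_j/\lambda_j=\Sigma_{f,jj}+\Op(T^{-1})$, and
\[
\sqrt T\log d\,(\hat\alpha_j-\tilde\alpha_j)=T^{-1/2}\sum_{t=1}^T(f_{tj}^2-1)+\op(1).
\]
For a linear process with absolutely summable coefficients and i.i.d.\ innovations with four moments, the right side converges to $N(0,V)$ (Brockwell and Davis, 1991, Section 7.3).

The same expansion holds on each block. For each block separately, replace the innovations that precede it by independent copies. The block sums then become independent. The $i$th summand of a block changes in $L^1$ by at most $C(\sum_{q\ge i}a_q^2)^{1/2}=o(i^{-1/2})$, so each sum changes by $\op(\sqrt T)$. The normalised block estimates thus converge jointly to independent $N(0,V)$ variables, which gives the Student limit. \hfill$\square$

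\medskip
\noindent\emph{Proof of Theorems~\ref{t3} and~\ref{t5}.} We use the standard two-point and second moment methods. The vector model is the case $d_2=r_2=\lambda_{2,1}=1$, without the rescaling below. We drop the superscript 0.

Define a second configuration by multiplying $\lambda_{1,i}$ by $\kappa$ for $i\ge j$, and then rescaling the two modes to restore (IC). It lies in $\cM_\kappa$. The first operation multiplies $\tr D_1$ by at least $\kappa$, so the rescaling multiplies $D_1$ by at most $\kappa^{-1/2}$. Hence $\log\lambda_{1,j}$ falls by at least $|\log\kappa|/2$.

Suppose that two mixtures of models, one for each configuration, are at total variation distance $v$. Then, under some model, any estimator errs by at least $|\log\kappa|/(4\log d_1)$ with probability at least $(1-v)/2$.

(a) First take $\Sigma=I$ and $\kappa=1-h$, with $h=(4r_1r_2T)^{-1/2}$. The two models differ only in the variances of at most $r_1r_2T$ latent Gaussian variables. Their Kullback--Leibler divergence is at most $r_1r_2Th^2/2=1/8$, so $v\le1/4$ by Pinsker's inequality.

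Next take $h=1/\theta_{j1}\le1/2$. Let $q_{k,i}$ denote the columns of $Q_k$. In the second model, use the noise covariance
\[
\Sigma=I+h\,(A_2A_2^\top)\otimes\sum_{i\ge j}\lambda_{1,i}q_{1,i}q_{1,i}^\top\ \preceq\ 2I .
\]
The two laws now coincide. Using the larger of the two values of $h$ proves (a).

(b) Take $\Sigma=I$ and $n_k=\lfloor d_k/r_k\rfloor$. Let the $q_{1,i}$ have disjoint supports of size $n_1$, with independent entries $\pm n_1^{-1/2}$. For two independent such vectors on the same support,
\begin{equation}\label{sign}
\Ex e^{a\,q^\top q'}\le e^{a^2/(2n_1)},\qquad\Ex e^{a(q^\top q')^2}\le(1-2a/n_1)^{-1/2}\quad(0\le2a<n_1).
\end{equation}
Let $f_{il}\in\mathbb R^T$ be the series of entry $(i,l)$ of $F_t$. The event $\mathcal E$ that every $\|f_{il}\|^2\le2T$ has probability tending to one, so we may condition the prior on it. For a random signal $Z$ in standard Gaussian noise, the likelihood ratio against pure noise has second moment $\Ex\exp\langle Z,Z'\rangle$, where $Z'$ is an independent copy. If this tends to one, the total variation distance tends to zero.

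Suppose that $\theta_{j1}=o(\sqrt{d_1/T})$, and fix $Q_2$. Before conditioning, the blocks of rows given by the supports are independent. Those with $i<j$ have the same law in both configurations. For a block with $i\ge j$,
\[
\langle Z,Z'\rangle=(q_{1,i}^\top q_{1,i}')\sum_l\theta_{il}f_{il}^\top f_{il}' .
\]
Average over the signs using (\ref{sign}), and then drop the restriction on the $f_{il}$. Given the $f_{il}'$, the sum is centred normal with variance at most $2r_2T\theta_{j1}^2$. The second moment is thus at most
\[
\Pb(\mathcal E)^{-2}\big(1-2r_2T\theta_{j1}^2/n_1\big)^{-1/2}\to1 .
\]
Each such block is therefore asymptotically pure noise in both configurations, and $v\to0$.

Suppose instead that $\theta_{11}=o(\sqrt{d_1d_2}/T)$, and randomise $Q_2$ in the same way. For the whole sample,
\[
\langle Z,Z'\rangle=\sum_{i,l}\theta_{il}\,(q_{1,i}^\top q_{1,i}')(q_{2,l}^\top q_{2,l}')\,f_{il}^\top f_{il}',\qquad|f_{il}^\top f_{il}'|\le2T .
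\]
Apply the first bound of (\ref{sign}) to mode 1, then the Cauchy--Schwarz inequality, and then the second bound to mode 2. The second moment is at most
\[
\big\{1-4r_1r_2\theta_{11}^2T^2/(n_1n_2)\big\}^{-r_2/2}\to1 .
\]
Again $v\to0$. \hfill$\square$

\medskip
The proof of Theorem~\ref{t4} needs one more lemma.

\begin{lemma}\label{l4}
Under the conditions of Theorem~\ref{t4}, either pilot satisfies $b_k\ge\lambda_{k,1}/(2r_1)$ for $k=1,2$, with probability tending to one.
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{l4}.} All sums are over $I_0$, and $\theta=\theta_{11}$. For fixed unit vectors $v_1,v_2,y$, the variable $\sum_ty_tv_1^\top E_tv_2$ has bounded sub-Gaussian norm. A union bound over $1/6$-nets of the three spheres gives
\[
e_*:=\sup_{v_1,v_2,y}n^{-1/2}\Big|\sum_ty_tv_1^\top E_tv_2\Big|=\Op\Big(\sqrt{1+(d_1+d_2)/T}\Big)=\op(\sqrt\theta).
\]
Put $\psi(v_1,v_2)=\{n^{-1}\sum_t(v_1^\top X_tv_2)^2\}^{1/2}$. The sample second moment matrix of $\vect(F_t)$ converges in probability to the identity. Hence
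\[
\sup_{v_1,v_2}\big|\psi(v_1,v_2)-\sqrt{b_1b_2}\big|=\op(\sqrt\theta).
\]
Since $b_k\le\lambda_{k,1}$, it suffices to show that $\psi^2\ge\{1-\op(1)\}\theta/r_1$ at the pilot. For the least squares pilot this follows by comparison with $(q_{1,1},q_{2,1})$.

For the spectral pilot, use the notation of (\ref{decomp}) for the vectorised data on $I_0$. Then
\[
G_0-\cP G_0=YY^\top+R-\cP(YY^\top).
\]
Lemma~\ref{l3} gives $\sigma=\Op(1)$ and $\nu=\Op(1+\sqrt{d_1d_2/T})=\op(\theta)$. The columns of $Y/\sqrt\theta$ lie in $\cG_\theta$, so $\|\cP(YY^\top)\|_F=\op(\theta)$ by Lemma~\ref{l1}(d). Thus $G_0-\cP G_0$ is within $\op(\theta)$ of $\bF D\bF^\top$ in operator norm. Its top eigenvector $y$ therefore satisfies
\[
n^{-1}\Big\|\sum_ty_tA_1F_tA_2^\top\Big\|_F^2=y^\top\bF D\bF^\top y=\{1+\op(1)\}\theta .
\]
The matrix inside the norm has rank at most $r_1$. By the Cauchy--Schwarz inequality,
\[
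\psi(v_1,v_2)\ge n^{-1/2}\Big\|\sum_ty_tX_t\Big\|\ge\{1-\op(1)\}\sqrt{\theta/r_1}-e_*,
\]
as required. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{t4}.} By (M3), we may take the noise on $I_0$ and the noise on $I_1$ to be independent. This changes all probabilities by $o(1)$. Let $\mathcal F$ be generated by the noise on $I_0$ and the factor innovations up to time $n$. The pilot is $\mathcal F$-measurable.

For $t\in I_1$, define $F_t^*$ by replacing the innovations up to time $n$ with independent copies. Then $F^*$ is independent of $\mathcal F$ and the noise jointly, and
\begin{equation}\label{couple}
\Ex\sum_{t\in I_1}\|F_t-F_t^*\|_F^2\le2r_1r_2\sum_qqa_q^2\le C.
\end{equation}

Condition on $\mathcal F$, and let $w=A_2^\top v_2/\sqrt{b_2}$, a unit vector. We have
\[
X_tv_2=Q_1(b_2D_1)^{1/2}F_tw+E_tv_2,\qquad t\in I_1 .
\]
The series $F_t^*w$ satisfies (V2), with fourth moment bound $C_0+3$. The series $E_tv_2$ satisfies (V4) and is independent of it. Lemma~\ref{l1} therefore holds for $F_t^*w$. By its last assertion and (\ref{couple}), conclusions (a)--(d) hold for $F_tw$ with some $\xi=\Op(1)$. The proof of Theorem~\ref{t1} used nothing else about the factors.

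Lemma~\ref{l3} gives $\rho=\Op(1+\sqrt{d_1/T})$ and $\sigma^2=\Op(1)$. Lemma~\ref{l4} gives $\pi_{1,j}\asymp\theta_{j1}$ with probability tending to one. Under (\ref{mcond}), it follows that
\[
\hat\pi_{1,j}/\pi_{1,j}-1=\Op(T^{-1/2}+\theta_{j1}^{-1}),
\]
and by symmetry $\hat\pi_{2,l}/\pi_{2,l}-1=\Op(T^{-1/2}+\theta_{1l}^{-1})$.

Apply the same conditioning to the scalar series $v_1^\top X_tv_2$. There $d=r=1$ and $\hat\omega=Y^\top Y$. Lemma~\ref{l1}(a) and (\ref{YY}) give
\[
\hat\omega/\omega-1=\Op(T^{-1/2}+\theta_{11}^{-1}).
\]
The first identity in (\ref{ident}) now proves the bound for $\hat\theta_{jl}$.

If (\ref{mcond}) holds for $(r_1,r_2)$, every $\hat\pi_{k,j}$ has absolute error $\Op(\pi_{k,j}T^{-1/2}+1)$. Summing over $j$ gives $\hat\pi_k/\pi_k-1=\Op(T^{-1/2}+\theta_{11}^{-1})$. Taking logarithms in the last two identities of (\ref{ident}) completes the proof. \hfill$\square$

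\end{document}
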